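# The worst-case strength of scheduling inequalities for the delivery man problem with bounded spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Eijl strengthened a mixed integer programming formulation of the delivery man problem with scheduling inequalities, and observed that they work best when the travel times out of each customer are nearly equal. We determine the order of the worst-case integrality gap when these times differ by a factor of at most $\rho$. We assume the triangle inequality, zero travel times out of the depot, and no time windows. With subtour elimination constraints the gap is $\Theta(\rho)$, and it is at least $9/8$ even for $\rho=1$. Writing the inequalities for arbitrary arc sets reduces the gap to $\Theta(\sqrt\rho)$, closes it for $\rho=1$, and replaces an NP-hard separation problem by sorting. The order $\sqrt\rho$ cannot be improved by adding all inequalities valid for walks together with a complete description of the traveling salesman polytope.

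## 1 Introduction

This paper concerns the quality of linear programming bounds for the delivery man problem (DMP), which asks for a tour minimizing the sum of the times at which the customers are visited. In scheduling terms, the travel time $p_{ij}$ is the processing time of job $i$ when it is followed by job $j$.

If $p_{ij}$ does not depend on $j$, the inequalities of Queyranne [12] describe the problem completely. Van Eijl [6] carried them over to the DMP, obtaining two classes of inequalities indexed by sets of customers. On scheduling instances without time windows, these reduced the average relative gap from 81.0% to 5.9%. On grid instances the reduction was only from 53.5% to 33.2%. The tentative conclusion of [6] is that the inequalities are effective when each row of the matrix $(p_{ij})$ is almost constant.

We study this conclusion in the worst case. The *spread* of an instance is the largest ratio between two travel times from one customer to other customers. Consider instances without time windows that have spread at most $\rho$, satisfy the triangle inequality, and have $p_{0j}=0$ for the depot $0$.

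- The gap of van Eijl's relaxation is $\Theta(\rho^2)$ without subtour elimination constraints (SEC's) and $\Theta(\rho)$ with them. It does not tend to one as the rows become constant.
- For a larger class, indexed by sets of arcs, the corresponding gaps are $\Theta(\rho)$ and $\Theta(\sqrt\rho)$, and neither exceeds $\rho$.
- The validity of these inequalities does not depend on each customer being visited only once. No class with this property achieves a smaller order, and the order $\sqrt\rho$ persists when all traveling salesman inequalities are added.

We know of no earlier worst-case analysis of van Eijl's inequalities. Bounds obtained by sorting arcs go back to Fischetti, Laporte, and Martello [7], and our Lemma 4 is a fractional version of that idea. Relaxing tours to walks is due to Picard and Queyranne [11]. Bigras, Gamache, and Savard [2] combine walks with traveling salesman cuts, and refinements of the walk relaxation underlie the best exact algorithms [1, 13]. Walks that circle inside a cluster, which we use in Section 5, are a familiar weakness of route relaxations; see [15].

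Better guarantees are known for larger formulations. Chakrabarty and Swamy [5] obtain a constant gap for symmetric metrics, and Friggstad, Salavatipour, and Svitkina [8] a logarithmic gap for asymmetric ones. Blauth and Mousavi [3] give a constant-factor algorithm for the asymmetric case. These results do not bound the gaps considered here. As in that line of work, which starts with Blum et al. [4], we construct tours by concatenating paths on geometrically increasing scales.

Section 2 recalls the formulation. Section 3 introduces the inequalities, states the main theorem, and treats separation. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Problem formulation

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of customers. For $S\subseteq V$, let $A(S)$ be the set of arcs with both ends in $S$, and put $A=A(V)$. Let $T(S)$ be the set of arcs of $A$ with at least one end in $S$. We write $x(F)=\sum_{a\in F}x_a$.

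The travel times $p_a$, $a\in A$, are positive integers. As in the sequence-independent scheduling problem, $p_{0j}=0$ for all $j$. The times of return to the depot play no role. Define
$$p_i=\min_{j\in V\setminus\{i\}}p_{ij},\qquad q_i=\max_{j\in V\setminus\{i\}}p_{ij}.$$
The spread is $\max_i q_i/p_i$. An instance is *metric* if $p_{ij}\le p_{ik}+p_{kj}$ for all distinct customers $i,j,k$. Symmetry is not required. The optimal value is denoted by OPT.

In the formulation of [6], $x_{ij}$ indicates whether arc $(i,j)$ is used. For $i\in V$, the variable $t_{ij}$ is the departure time at $i$ if this arc is used, and zero otherwise. With $t_i=\sum_{j\ne i}t_{ij}$, where $j=0$ is included, the LP-relaxation minimizes $z=\sum_{i\in V}t_i$ subject to $x\ge0$ and
$$\sum_{j\neq i}x_{ij}=\sum_{j\ne i}x_{ji}=1,\qquad i\in V\cup\{0\},\tag{1}$$
$$\sum_{i\in V\setminus\{j\}}(t_{ij}+p_{ij}x_{ij})=t_j,\qquad j\in V,\tag{2}$$
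$$0\le t_{ij}\le Cx_{ij},\qquad i\in V,\ j\ne i.\tag{3}$$
Here $C$ is any upper bound on the departure times in all tours. Summing (2) gives
$$z=t(A)+L,\qquad\text{where } L=\sum_{a\in A}p_ax_a.\tag{4}$$

The SEC's are $x(A(S))\le|S|-1$ for nonempty $S\subseteq V$. The *tour polytope* is the convex hull of the $x$-vectors of all tours.

## 3 Valid inequalities

### 3.1 Node sets, arc sets, and walks

For $F\subseteq A$, put $y_F(x)=\sum_{a\in F}p_ax_a$. Consider the quadratic inequality
$$\sum_{a\in F}p_at_a\ \ge\ Q_F(x):=\frac12y_F(x)^2-\frac12\sum_{a\in F}p_a^2x_a\tag{5}$$
and its linearizations
$$\sum_{a\in F}p_at_a\ \ge\ \frac12\sum_{a\in F}p_a(2\gamma+1-p_a)x_a-\frac12\gamma(\gamma+1),\qquad\gamma=0,1,2,\dots\tag{6}$$
The righthand side of (6) equals $Q_F(x)-\frac12(y-\gamma)(y-\gamma-1)$, where $y=y_F(x)$. Taking $\gamma=\lfloor y\rfloor$ shows that (6) implies (5). For integral $x$, the righthand side of (6) is at most $Q_F(x)$.

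The *node-set inequalities* are the inequalities (6) with $F=A(S)$ or $F=T(S)$. These are inequalities (12) and (16) of [6], in the form used in the computations there. That paper also gives a sharper linearization, in which $\gamma$ and $\gamma+1$ are replaced by consecutive values that $y_F$ attains on tours. The *arc-set inequalities* are the inequalities (6) for all $F\subseteq A$.

A *walk* is a sequence $(0,i_1,\dots,i_n,0)$ with $i_k\in V$ and $i_k\ne i_{k+1}$, so customers may be repeated or missed. In its vector $(x,t)$, the entry $x_a$ counts the traversals of $a$, and $t_a$ is the sum of their starting times. A *walk inequality* is a linear inequality satisfied by all these vectors. The relaxation with all walk inequalities is at least as strong as that of Picard and Queyranne [11].

**Proposition 1** *Every arc-set inequality is a walk inequality.*

**Proof.** We apply Queyranne's argument with arcs as jobs. Let $a_1,\dots,a_r$ be the successive traversals of arcs of $F$. The $k$th starts no earlier than $\sum_{l<k}p_{a_l}$. Hence $\sum_{a\in F}p_at_a\ge\sum_{l<k}p_{a_l}p_{a_k}=Q_F(x)$. Since $x$ is integral, (6) follows. □

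The *gap* of a relaxation is the supremum of the ratio between OPT and its optimal value, taken over all metric instances of Section 2 with spread at most $\rho$.

**Theorem 2** *There is an absolute constant $\beta\ge1$ such that, for every rational $\rho\ge1$, the gap $G$ of (1)–(3) with the indicated inequalities satisfies the bounds in Table 1.*

| inequalities | without SEC's | with SEC's |
|---|---|---|
| node sets | $\frac12\rho(\rho+1)\le G\le129\rho^2$ | $\max\{\rho,\frac98\}\le G\le370\beta\rho$ |
| arc sets | $\frac12(\rho+1)\le G\le\rho$ | $g(\rho)\le G\le\min\{\rho,41\beta\sqrt\rho\}$ |

Table 1: Worst-case gaps

*Here*
$$g(\rho)=\sup_{s=2,3,\dots}\frac{s(s+\rho-1)}{s^2+\rho-1}\ \ge\ \frac{\sqrt\rho}{2}.$$
*The lower bounds in the last row remain true when all walk inequalities are added. Those in the last column remain true when $x$ is restricted to the tour polytope. The bound $g(\rho)$ holds with both additions at once, and the bound $\max\{\rho,9/8\}$ also holds for the sharper linearization.*

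### 3.2 Separation

In [6] the node-set inequalities are separated heuristically. The larger class turns out to be easier to handle.

**Proposition 3** *For a solution of (1)–(3), the arc-set inequalities can be separated with $O(n^2\log n)$ arithmetic operations. Deciding whether some inequality (6) with $F=A(S)$ is violated is NP-hard, even if $p_a=1$ for all $a\in A$ and $x$ lies in the tour polytope.*

**Proof.** For fixed $\gamma$, the violation is maximized by
$$F=\{a\in A: x_a>0,\ t_a/x_a+p_a/2<\gamma+1/2\}.$$
As in [12], it therefore suffices to sort the arcs, here by $t_a/x_a+p_a/2$, and to test each initial segment $F$ with the best value $\gamma=\lfloor y_F(x)\rfloor$.

For hardness, we ask whether a graph on $N$ vertices has a stable set of size $k\le N$. By adding $O(N)$ isolated vertices and increasing $k$ accordingly, we may assume that $k\ge4$ and $N(N-1)\le2n$, where $n=k(k-1)-1$. Add $n-N$ new vertices, each adjacent to all others.

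Take $C=n$, $x_{ij}=1/n$ on all arcs, and $t_{j0}=(n-1)/n$. For $(i,j)\in A$, let $t_{ij}=1$ if $i$ and $j$ are adjacent, and $t_{ij}=0$ otherwise. Then (1)–(3) hold, and $x$ is the average of all tours.

If $S$ has $s$ vertices and spans $e$ edges, then (6) reads
$$2e\ge\gamma y-\tfrac12\gamma(\gamma+1),\qquad y=s(s-1)/n.$$
For $e=0$, this fails for some $\gamma$ exactly when $y>1$, that is, when $s\ge k$. Now let $e\ge1$. The righthand side never exceeds $y^2/2$, and there are three cases.

- If $y\le2$, the righthand side is at most $1$.
- If $2<y\le4$, then $S$ contains a new vertex, so $2e\ge2(s-1)\ge2y\ge y^2/2$.
- If $y>4$, then $2e\ge s(s-1)-N(N-1)\ge n(y-2)\ge y^2/2$.

Thus a violated inequality exists if and only if there is a stable set of size $k$. □

## 4 Upper bounds on the gap

Throughout this section the spread is at most $\rho$, and $(x,t)$ is a solution of (1)–(3) of value $z$. Integrals without limits are over $(0,\infty)$, and $\|f\|^2=\int f^2$.

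### 4.1 Bounds without subtour elimination constraints

For $\lambda\ge0$, define
$$S_\lambda=\{i\in V:q_i\le\lambda\},\qquad M(\lambda)=|V\setminus S_\lambda|,\qquad m(\lambda)=\max\{M(\lambda)-1,0\}.$$
Visiting the customers in order of nondecreasing $q_i$ shows that
$$\mathrm{OPT}\le\sum_{i<j}\min\{q_i,q_j\}=\int\binom{M}{2}=\frac12\|m\|^2+\frac12\int m.\tag{7}$$

Let $u(\lambda)=x(\{a\in A:p_a>\lambda\})$, so that $\int u=L$. If $q_i>\rho\lambda$, then all arcs of $A$ leaving $i$ are longer than $\lambda$. Only one unit of $x$ enters the depot, so $m(\rho\lambda)\le u(\lambda)$. Consequently,
$$\int m\le\rho L\le\rho z,\qquad\|m\|^2\le\rho\|u\|^2.\tag{8}$$

We treat both classes together by giving each arc $a=(i,j)\in A$ a *level* $h_a\ge p_a$. In the *arc case* $h_a=p_a$, and in the *node case* $h_a=\max\{q_i,q_j\}$. Put
$$F_\lambda=\{a\in A:h_a\le\lambda\},\qquad w(\lambda)=y_{F_\lambda}(x),\qquad v(\lambda)=\sum_{a\in A:\,h_a>\lambda}\frac{p_ax_a}{h_a}.$$
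In the arc case $v=u$, and in the node case $F_\lambda=A(S_\lambda)$.

**Lemma 4** *If (5) holds for all sets $F_\lambda$, then*
$$\int\frac{w(\lambda)^2}{\lambda^2}\,d\lambda=\|v\|^2\le2z-L.$$

**Proof.** Both integrals equal $\sum_{a,b\in A}p_ax_ap_bx_b/\max\{h_a,h_b\}$. By (5),
$$w(\lambda)^2\le\sum_{a\in F_\lambda}p_a(2t_a+p_ax_a).$$
Dividing by $\lambda^2$, integrating, and using (4), we obtain
$$\|v\|^2\le\sum_{a\in A}\frac{p_a}{h_a}(2t_a+p_ax_a)\le2t(A)+L=2z-L.\qquad\square$$

If the arc-set inequalities hold, then (7), (8), and Lemma 4 give
$$\mathrm{OPT}\le\frac\rho2(\|u\|^2+L)\le\rho z,\qquad\|m\|^2\le2\rho z.\tag{9}$$
In particular, the arc-set bound equals OPT when $\rho=1$. For node sets the estimate of $\|m\|$ is weaker.

**Lemma 5** *If the node-set inequalities hold, then $\|m\|\le16\rho\sqrt z$.*

**Proof.** The customers with $\lambda<q_i\le16\lambda$ send out $M(\lambda)-M(16\lambda)$ units of $x$. At most $M(16\lambda)+1$ of these units enter the depot or a customer outside $S_{16\lambda}$. The others use arcs of $A(S_{16\lambda})$ of length greater than $\lambda/\rho$. Hence, in the node case,
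$$M(\lambda)-2M(16\lambda)-1\le\rho\,w(16\lambda)/\lambda.$$
Since $M\le m+1$ and $m$ is integral, it follows that
$$m(\lambda)\le2m(16\lambda)+2\sqrt{m(\lambda)}+\rho\,w(16\lambda)/\lambda$$
for all $\lambda>0$. Taking norms and using (8) and Lemma 4 yields
$$\|m\|\le\tfrac12\|m\|+2\sqrt{\rho z}+4\rho\sqrt{2z}.$$
The claim follows because $4+8\sqrt2<16$. □

Together with (7) and (8), this gives $\mathrm{OPT}\le129\rho^2z$. So far the triangle inequality has not been used.

### 4.2 Bounds with subtour elimination constraints

Köhne, Traub, and Vygen [10], building on Svensson, Tarnawski, and Végh [14], proved that the subtour relaxation of the asymmetric traveling salesman path problem has constant integrality gap. Splitting the depot into a source and a sink, with incident arcs of cost zero, puts their result in the following form.

**Proposition 6** ([10, 14]) *There is an absolute constant $\beta\ge1$ with the following property. If $x\ge0$ satisfies (1) and the SEC's, and $c_a>0$ for $a\in A$, then the digraph $(V,A)$ contains a route that visits every customer at least once and has cost at most $\beta\sum_{a\in A}c_ax_a$.*

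Here a route may have any number of arcs and need not be closed. Define $\bar v(\lambda)=\lambda^{-1}\int_0^\lambda v$. This function is nonincreasing, and Hardy's inequality [9, Theorem 327] states that $\|\bar v\|\le2\|v\|$.

**Lemma 7** *Let the instance be metric and let $x$ satisfy the SEC's. In both the arc case and the node case, for every $\Lambda\ge0$,*
$$\mathrm{OPT}\le16\beta\|m\|\,\|v\|+4\int_0^\Lambda m+\beta\,m(\Lambda)L.$$

**Proof.** We first show that every nonempty subset of $S_\lambda$ has a Hamiltonian path of length at most $2\beta\lambda\bar v(2\lambda)$. Put $c_a=p_a\min\{1,2\lambda/h_a\}$. Then
$$\sum_{a\in A}c_ax_a=\int_0^{2\lambda}v=2\lambda\bar v(2\lambda).$$
We order the subset by first appearance on the route of Proposition 6. It suffices to check that any route from $i\in S_\lambda$ to another customer $j\in S_\lambda$ has $c$-cost at least $p_{ij}$.

If all its arcs have level at most $2\lambda$, this follows from the triangle inequality. Otherwise we show that its cost is at least $\lambda$, which is at least $p_{ij}$. In the arc case it contains an arc of cost $2\lambda$.

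In the node case, the triangle inequality gives $p_{kl}\ge q_k-q_l$ for all $(k,l)\in A$. Let $k$ be the last customer on the route with $q_k>2\lambda$, and let $l$ be the next one. Then
$$c_{kl}\ge2\lambda(1-q_l/q_k)\ge2\lambda-q_l.$$
On the rest of the route $c=p$, so that part costs at least $q_l-q_j\ge q_l-\lambda$. The total is at least $\lambda$, as required.

Now put $\lambda_k=2^{-k}\Lambda$ and $B_k=S_{\lambda_k}\setminus S_{\lambda_{k+1}}$ for $k\ge0$. Visit the nonempty sets $B_k$ in order of decreasing $k$, along the paths just constructed. Finish with $V\setminus S_\Lambda$, along a path of length at most $\beta L$. This last path is obtained by shortcutting the route of Proposition 6 for $c=p$, and its arcs contribute at most $\beta m(\Lambda)L$ to the objective.

The arcs of $A$ on which the tour leaves customers of $B_k$ have total length at most $\lambda_k(2\beta\bar v(2\lambda_k)+1)$. Each delays at most $m(\lambda_{k+1})$ customers. As $m$ and $\bar v$ are nonincreasing, these arcs contribute at most
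$$4\int_{\lambda_{k+2}}^{\lambda_{k+1}}m\,(2\beta\bar v+1).$$
Summing over $k$ and using $\int m\bar v\le2\|m\|\,\|v\|$ completes the proof. □

For the node-set inequalities, take $\Lambda=\max_iq_i$, so that $m(\Lambda)=0$. Lemmas 4, 5, and 7, together with (8), give
$$\mathrm{OPT}\le(256\sqrt2\,\beta+4)\rho z\le370\beta\rho z.$$

For the arc-set inequalities, take the smallest $\Lambda\ge0$ with $m(\Lambda)\le\sqrt\rho$. By (9), $\int_0^\Lambda m\le\|m\|^2/\sqrt\rho\le2\sqrt\rho\,z$. Therefore
$$\mathrm{OPT}\le(32\beta+8+\beta)\sqrt\rho\,z\le41\beta\sqrt\rho\,z.\tag{10}$$
This proves all upper bounds of Theorem 2.

There is a second way to reach (10). Add to the node-set inequalities and the SEC's the inequalities of Queyranne for the row minima,
$$\sum_{i\in S}p_it_i\ge\sum_{i,j\in S,\,i<j}p_ip_j,\qquad S\subseteq V.$$
By [12] they imply $z\ge\sum_{i<j}\min\{p_i,p_j\}$, and hence $\|m\|^2\le2\rho z$ by the identity in (7). The derivation of (10) then applies in the node case.

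When all travel times lie in a common range, we can also identify the constant.

**Proposition 8** *Suppose that $d\le p_a\le\rho d$ for all $a\in A$ and some $d>0$. If $x$ lies in the tour polytope and the arc-set inequalities hold, then*
$$\frac{\mathrm{OPT}}{z}\le\frac{1+\sqrt\rho}{2}+\frac{\rho}{n-1}.$$

**Proof.** Write $L=d(n-1)(1+(\rho-1)\alpha)$ with $0\le\alpha\le1$. The function $u$ equals $n-1$ on $[0,d)$ and vanishes from $\rho d$ on. By Lemma 4 and the Cauchy–Schwarz inequality,
$$2z\ge\|u\|^2\ge d(n-1)^2(1+(\rho-1)\alpha^2).$$
Some Hamiltonian path on $V$ has length at most $L$. Closing it to a cycle and starting at a uniformly random customer gives $2\,\mathrm{OPT}\le(n-1)(L+\rho d)$. It remains to note that, with $r=\sqrt\rho$,
$$(1+r)(1+(\rho-1)\alpha^2)-2(1+(\rho-1)\alpha)=(r-1)\big((r+1)\alpha-1\big)^2\ge0.\qquad\square$$

## 5 Worst-case instances

Fix a positive integer $d$ for which $\rho d$ is integral. The instance $I(K,s)$ has $K\ge2$ clusters of $s\ge2$ customers each, so $n=Ks$. Arcs within a cluster are *short* and have length $d$. Arcs between clusters are *long* and have length $\rho d$.

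This instance is metric and has spread $\rho$. In any tour, the customer in position $k$ is preceded by at least $\lceil k/s\rceil-1$ long arcs. Hence
$$\mathrm{OPT}\ge d\binom n2+(\rho-1)\,d\,s\binom K2.\tag{11}$$

### 5.1 Instances for the walk inequalities

**Proposition 9** *With all walk inequalities the gap is at least $(\rho+1)/2$. If in addition $x$ is restricted to the tour polytope, the gap is at least $g(\rho)$.*

**Proof.** In $I(K,2)$, start at a uniformly random customer and alternate within its cluster for $n$ visits. The expected vector of this walk satisfies (1)–(3) and all walk inequalities, and its value is $d\binom n2$. Letting $K\to\infty$ in (11) gives the first claim.

In $I(K,s)$, order the clusters, and the customers within each cluster, uniformly at random. Let $R$ be the resulting tour. Let $W$ be the walk that goes cyclically around the first cluster for $n-K+1$ visits, and then visits the first customer of each remaining cluster.

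Both $R$ and $W$ traverse $n-K$ short arcs and $K-1$ long arcs. Their distributions are invariant under the permutations of $V$ that preserve the partition into clusters. These permutations act transitively on the customers, on the short arcs, and on the long arcs. Thus $R$ and $W$ have the same expected $x$-vector.

The expected vector $(x,t)$ of $W$ therefore has $x$ in the tour polytope. It satisfies (2) and all walk inequalities. It also satisfies (3), since the last departure times of $W$ and $R$ coincide. The long arcs of $W$ come last, so its value is
$$d\binom n2+(\rho-1)\,d\binom K2.$$
As $K\to\infty$, the ratio of (11) to this value tends to $s(s+\rho-1)/(s^2+\rho-1)$. □

To see that $g(\rho)\ge\sqrt\rho/2$, put $r=\sqrt\rho$ and $s=\lfloor r\rfloor+1$. Then
$$2s(s+\rho-1)-r(s^2+\rho-1)=2s(s-1)+r-r(s-r)^2\ge0.$$

If $r$ is an integer, this choice of $s$ gives the ratio $(1+\sqrt\rho)/2$, so Proposition 8 is asymptotically sharp. In its setting, and for such $\rho$, the arc-set inequalities have exactly the same limiting worst-case gap as the class of all walk inequalities.

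### 5.2 Instances for the node-set inequalities

A node-set inequality can be satisfied by placing the $t$-variables on long arcs that $x$ hardly uses. The next lemma turns this observation into feasible solutions, for every valid choice of $C$.

**Lemma 10** *Consider a sequence of instances with $n\to\infty$ and $p_a\le P$ for a constant $P$. Suppose that each has a Hamiltonian path $H$ on $V$ and numbers $0\le\tau_{ij}=\tau_{ji}\le P$ such that, uniformly in $S\subseteq V$,*
$$Q_{A(S)}(\chi)\le\sum_{a\in A(S)}p_a\tau_a+O(n^{3/2})\tag{12}$$
*whenever $\chi$ is the incidence vector of $H$ or of its reverse.*

*Add a customer $*$ with $p_{j*}=p_j$ and $p_{*j}=D:=\lceil n^{3/2}\rceil$ for $j\in V$. For large $n$, the node-set relaxation of the new instance has a solution of value $\tau(A)+o(n^2)$ with $x$ in the tour polytope. This solution also satisfies the sharper linearization.*

*If $H$ is instead a union of disjoint cycles covering $V$, the same holds without the assertions about the tour polytope and the sharper linearization.*

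For $D\ge P$, adding $*$ preserves the spread and the triangle inequality. It does not decrease OPT, since deleting $*$ from a tour delays nobody.

**Proof.** Put $\eta=n^{-1/8}$ and choose a random tour $R$ as follows.

- With probability $\eta$, visit $V$ in uniformly random order and then $*$.
- With probability $\eta^2$, visit $*$ and then $V$ in uniformly random order.
- Otherwise follow $H$ or its reverse, with equal probability, and then visit $*$.

If $H$ is a union of cycles, the third outcome consists of $H$ or its reverse together with the cycle $(0,*,0)$. Let $x^R$ be the incidence vector of $R$ and put $x=\mathbb E\,x^R$. Then (1) holds, and for distinct $i,j\in V$,
$$x_{ij}=x_{ji}\ge\eta/n,\qquad x_{j*}\ge\eta/n,\qquad x_{*j}=\eta^2/n,\qquad x_{*0}=1-\eta^2.$$

For $j\in V\cup\{*\}$, let $b_j=\sum_{i\ne j}p_{ij}x_{ij}$. Note that $b_j\le P+D\eta^2/n$. For distinct $i,j\in V$, define
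$$t_{ij}=\tau_{ij}+4P^2\eta+P\eta n\,x_{ij},$$
$$t_{*j}=1,\qquad t_{j*}=1+b_j,\qquad t_{j0}=0,\qquad t_{*0}=b_*+\sum_{j\in V}b_j.$$
Since $t_{ij}=t_{ji}$, equations (2) hold. On every arc with $t_a>0$, the estimates above give $t_a/x_a=O(n^{5/4}+\eta D)=o(D)$. Every valid $C$ is at least $D$, so (3) holds for large $n$. The objective value is $\tau(A)+O(\eta n^2+D)$.

The righthand side of (6) is affine in $x$ and at most $Q_F$ at each $x^R$. When all outcomes are tours, the same is true of the sharper linearization. It therefore suffices to prove
$$\mathbb E\,Q_F(x^R)\le\sum_{a\in F}p_at_a\tag{13}$$
for all nonempty sets $F=A(S)$ and $F=T(S)$ of the new instance. Recall that $Q_F(x^R)$ is the sum of $p_ap_b$ over the unordered pairs of distinct arcs of $R$ in $F$.

*Case 1: $F$ contains $k\ge1$ arcs leaving $*$.* This covers every $T(S)$, for which $k=|S|$ or $k=n$. It also covers every $A(S)$ with $*\in S$, for which $k=|S|-1$. In each situation $R$ has at most $\min\{2k,n\}$ arcs in $F$.

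Pairs without an arc leaving $*$ contribute at most $P^2kn$. An arc of $F$ leaving $*$ is used with probability $k\eta^2/n$, and its pairs then contribute at most $DPn$. For large $n$,
$$\mathbb E\,Q_F(x^R)\le k(P^2n+P\eta^2D)\le kD.$$
The arcs leaving $*$ contribute $kD$ to the righthand side of (13).

*Case 2: $F=A(S)$ with $S\subseteq V$ and $|S|\le\eta n$.* Here $y_F(x^R)\le P\eta n$. Hence $\mathbb E\,Q_F(x^R)\le P\eta n\,y_F(x)$, which is the contribution of the last term of $t_{ij}$.

*Case 3: $F=A(S)$ with $S\subseteq V$ and $|S|>\eta n$.* Since $\eta|S|^2>n^{13/8}$, the error term in (12) is at most $\eta|S|^2$ for large $n$. The first two outcomes have total probability at most $2\eta$, and in each of them $Q_F(x^R)\le\frac12P^2|S|^2$. Thus
$$\mathbb E\,Q_F(x^R)\le\sum_{a\in F}p_a\tau_a+2P^2\eta|S|^2\le\sum_{a\in F}p_a(\tau_a+4P^2\eta).$$
This proves (13) in all cases. □

**Proposition 11** *The gap of the node-set relaxation without SEC's is at least $\rho(\rho+1)/2$. With the tour polytope and the sharper linearization it is at least $\max\{\rho,9/8\}$.*

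**Proof.** In $I(K,s)$, put $\tau_a=d/(2\rho)$ for all $a\in A$. Then $\tau(A)\le dn^2/(2\rho)$, and counting only long arcs gives
$$\sum_{a\in A(S)}p_a\tau_a\ge\tfrac12d^2|S|(|S|-s).$$

First take $s=2$, and let $H$ consist of the cycles on the clusters. Then $y_{A(S)}(\chi)\le d|S|$, so (12) holds. By (11), $\mathrm{OPT}\ge d(\rho+1)n^2/4-O(n)$. Lemma 10 gives the bound $\rho(\rho+1)/2$.

Next take $s=K=\sqrt n$, and let $H$ visit the clusters one after another. Then $y_{A(S)}(\chi)\le d|S|+\rho d\sqrt n$, so (12) holds again. Since $\mathrm{OPT}\ge d\binom n2$, we obtain the bound $\rho$.

Finally, take $k$ small customers with $p_{ij}=1$ for all $j$, and $k$ large customers with $p_{ij}=3$ for all $j$. This instance is metric and has spread one. Visiting the small customers first is optimal, so $\mathrm{OPT}=3k^2-2k$.

Let $H$ alternate between the two kinds. Put $\tau_a=8/3$ on arcs between large customers, and $\tau_a=0$ elsewhere. If $S$ contains $\ell$ large customers, then $y_{A(S)}(\chi)\le4\ell$, and therefore
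$$Q_{A(S)}(\chi)\le8\ell^2=\sum_{a\in A(S)}p_a\tau_a+8\ell.$$
Lemma 10 gives a solution of value $\frac83k^2+o(k^2)$, and hence the bound $9/8$. □

This completes the proof of Theorem 2. A last example shows that the bound $O(\rho)$ for node sets requires the triangle inequality.

**Proposition 12** *Let $\rho=r^2$ for an integer $r\ge2$. If nonmetric instances are admitted, the gap of the node-set relaxation with the tour polytope is at least $\rho^{3/2}/4$.*

**Proof.** Take $K$ clusters of $r$ customers and $K$ further customers, called connectors. From a cluster customer, the travel time is $1$ to its own cluster and to the connectors, and $\rho$ otherwise. From connector $j$, it is $\rho$ to clusters $j$ and $j+1$ (modulo $K$), and $\rho^2$ otherwise. The spread is $\rho$.

Let $H$ visit cluster 1, connector 1, cluster 2, and so on. If $S$ contains $k$ cluster customers and $\ell$ connectors, then
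$$Q_{A(S)}(\chi)\le\tfrac12(k+\rho\ell)^2\le k^2+\rho^2\ell^2.$$
Hence (12) holds with $\tau_a=1/\rho$ between cluster customers, $\tau_a=1$ between connectors, and $\tau_a=0$ otherwise. Here $\tau(A)\le2K^2$.

Every change of cluster takes time at least $\rho$, so $\mathrm{OPT}\ge\rho r\binom K2$, as in (11). Apply Lemma 10 and let $K\to\infty$. □

## 6 Concluding remarks

For metric instances with zero travel times out of the depot, our results confirm the suggestion of [6] in a qualified form. Bounded spread gives a gap independent of the number of customers, but the node-set inequalities can leave a gap even when the rows are constant. The arc-set inequalities remove this defect, can be separated exactly, and attain the best order possible for walk inequalities and traveling salesman cuts.

We have not optimized the large constants in Table 1. The scheduling instances of [6] have spread at most $9/5$, and in that range only the lower bounds and the upper bound $\rho$ are numerically informative. The exact gap of the node-set relaxation for $\rho=1$ remains open. Our lower bounds do not address relaxations that forbid selected cycles or use additional cuts in position-indexed variables, as in [1, 13].
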